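# Privacy Against Curious Clients in Non-i.i.d. Federated Learning: For General Smooth Losses and Bounded Disclosure, Beating the Noise Rate Is Equivalent to Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning (FL), a client can study the models it downloads to learn about other clients. One proposed defense sends every client a differently perturbed model, in the hope that the perturbations cancel. We determine when any defense can avoid the accuracy cost of noise. Consider $K$ clients with gradient dissimilarity $\zeta$, a client-level privacy parameter $\epsilon\le1$, and dimension $d\le(K\epsilon)^2$, and put $r=\zeta\sqrt d/(K\epsilon)$. The local losses are arbitrary strongly convex functions with $p+1$ bounded derivatives and descriptions of size $n$. Each client may disclose $B\ge d^p\log^3d$ bits, where $n\ge B^{1+\eta}(dK)^{O(1)}$ for a constant $\eta>0$, and all parameters are polynomial in $d$. Under statistical differential privacy, the optimal parameter error is $r^p$ up to polylogarithmic factors. Under computational differential privacy, error $(r/\log^{40}d)^p$ is achievable if and only if oblivious transfer exists, and then every inverse-polynomial error is achievable. The necessity holds for any number of rounds, even when the server is trusted, the final model is never released, and clients never collude.**

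***Index Terms*—Federated Learning, Differential Privacy, Non-i.i.d. Data, Oblivious Transfer, Lower Bounds**

## I. Introduction

Federated learning trains a model while the data stay with their owners [1]. The downloaded models still carry information about every participant. The standard remedy broadcasts a noisy model, and the noise costs accuracy.

Xiong, Cai, Takabi and Li [2] proposed a way around this cost. Their mechanism, 2DP-FL, adds independent noise to each client's download. Their Theorem 4 states that this noise leaves the federated model unchanged. Its proof sets the expected norm of a centered Gaussian vector to zero, so the statement can hold at best approximately.

The usual lower bounds for private learning do not refute the idea, however. They constrain a released model, whereas here the accurate model stays at the server and each client sees only one perturbed copy. This leaves a basic question: *can a server learn accurately from non-i.i.d. clients without collecting their data and without exposing them to one another?*

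We answer it for general smooth strongly convex losses, in the parameter regime of the abstract. The contributions are as follows.

- Any efficient protocol that is private against each single client, discloses at most $B$ bits per client, and has error at most $(r/\log^{40}d)^p$ yields oblivious transfer (OT).
- Consequently, no statistically private protocol reaches this error within the same disclosure bound, however its noise is correlated. Broadcast Gaussian noise with one Taylor correction attains $r^p$ up to logarithms.
- OT suffices for every inverse-polynomial error. Thus a polylogarithmic gain over noise is possible exactly when essentially lossless learning is possible.

Section II reviews earlier work, and Section III defines the model. Section IV proves the barrier, and Section V gives the matching defenses. Section VI discusses the scope, and Section VII concludes.

## II. Related Works

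Participants in FL can infer membership and attributes from shared models [3], [4], and can sometimes recover training text exactly [5]. Client-level differential privacy (DP) is the usual defense [6]. Perturbations intended to preserve accuracy appear in [2] and [7].

For a released model, fingerprinting arguments give the error $\sqrt d/(K\epsilon)$ up to logarithms [8]–[10]. Privacy against a single recipient is studied in [11], with a curator that holds all the data. Dagan and Feldman [12] prove exponential lower bounds for convex learning with limited communication, but for non-interactive protocols. These results do not cover an interactive server that keeps its output secret.

Computational DP was formalized in [13]. Sufficiently accurate two-party private protocols for XOR and inner product imply OT [14], [15]. So does single-server private information retrieval [16], whose argument with a decoy index we reuse. These theorems need privacy against the entire opposing side. We have privacy only against one client at a time, and this matters: several non-colluding holders of identical data support private retrieval with no cryptography [17]. To our knowledge, no earlier result derives OT from learning that is private only against individual clients.

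We also borrow the score argument of [10], [18], grid hashing by random projections [19], and advantage distillation [20]. The last was used for OT in [14].

**TABLE I. Main notation**

| Notation | Definition |
|---|---|
| $K$, $d$ | Number of clients, model dimension |
| $L^k$, $L$, $w^*$ | Local loss, average loss, its minimizer |
| $\zeta$, $p$ | Non-i.i.d. level, smoothness order |
| $n$, $B$ | Size of a client's input, bits disclosed |
| $r$ | $\zeta\sqrt d/(K\epsilon)$ |

## III. System Model & Problem Formulation

Client $k$ holds a loss $L^k$ on the unit ball $W\subset\mathbb R^d$. The server seeks the minimizer $w^*$ of $L=\frac1K\sum_kL^k$. Fix an integer $p\ge1$. An input is *admissible* if it satisfies four assumptions.

1) **Strong Convexity.** $\frac12I\preceq\nabla^2L^k\preceq2I$ and $\|\nabla L^k(0)\|\le\frac14$. Hence $\|w^*\|\le\frac12$.

2) **Smoothness.** $L^k\in C^{p+1}$, and $\|\nabla^\nu L^k\|\le1$ in operator norm for $3\le\nu\le p+1$.

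3) **Non-i.i.d. Level.** $\|\nabla L^k-\nabla L^{k'}\|\le\zeta$ on $W$ for all $k,k'$.

4) **Data Size.** $L^k$ is given by a circuit of size $n$ that evaluates its derivatives of order at most $p$ to precision $2^{-d}$.

The dimension $d$ also serves as the security parameter. All parameters are efficiently computable, and $K,n,B,1/\zeta$ are polynomially bounded in $d$. Throughout, we assume

$$\epsilon,\zeta\in(0,1],\qquad \sqrt d\le K\epsilon,\qquad n\ge B^{1+\eta}(dK)^{c_p}.\tag{1}$$

Here $\eta\in(0,1]$ is any fixed constant, and $c_p$ is a sufficiently large constant depending only on $p$. Some gap between $n$ and $B$ is needed, since $B\ge n$ permits uploading the whole input.

We take $d$ sufficiently large and omit exponentially small rounding errors. Constants $C$ may depend on $p$, $\eta$ and the polynomial bounds. We write $\mathrm{negl}$ for a quantity of size $d^{-\omega(1)}$.

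Clients talk to the server over private channels, for any number of rounds, with no trusted setup. All parties follow the protocol. The server outputs $\hat w$, which nobody else sees. The *error* is the maximum of $\mathbb E\|\hat w-w^*\|$ over admissible inputs. A party's *view* consists of its input, coins and received messages.

*Definition 1 (Privacy):* A protocol is *$\epsilon$-private* if, for every polynomial size bound, there is a negligible $\delta$ such that

$$\Pr[\mathcal A(V)=1]\le e^\epsilon\Pr[\mathcal A(V')=1]+\delta\tag{2}$$

for every circuit $\mathcal A$ within that bound. Here $V,V'$ are the views of any one client on two admissible inputs that differ only at one other client.

*Definition 2 (Disclosure):* A protocol *discloses $B$ bits* if, for each $k$, the joint view of all parties other than client $k$ is computationally indistinguishable, uniformly over admissible inputs, from a fixed function of:

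- the inputs of the other clients;
- a random string independent of the input;
- a $B$-bit message, which may depend arbitrarily on the whole input and on that string.

In particular, a protocol in which each client uploads at most $B$ bits discloses $B$ bits. The *statistical* versions of both definitions allow unbounded tests. A protocol is *efficient* if it runs in polynomial time. OT means one-out-of-two bit OT, secure against semi-honest polynomial-size adversaries.

## IV. Privacy Barrier of Federated Learning

### A. Barrier Analysis

*Theorem 1:* Assume (1). If an efficient $\epsilon$-private protocol discloses $B$ bits and has error at most $(r/\log^{40}d)^p$, then OT exists.

The proof uses two kinds of clients. A few *anchors* determine the approximate location of $w^*$. The others hold large, correlated, non-identical tables. The gradient near $w^*$ is a normalized sum of $N$ table entries, selected by that location.

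Accuracy forces the server to learn a random selected entry of a random client with bias about $1/(K\sqrt N)$. Privacy lets that client identify only $O(d)$ of the $N$ selected entries. For large $N$, the bias exceeds the leakage $d/N$, and this gap can be distilled into OT.

We begin with two tools. Consider an efficient two-party protocol in which a sender outputs signs $v_0,v_1$, and a receiver outputs a bit $b$ and a sign $\hat v$. Put $\sigma=\hat v\,v_b$. The protocol has *leakage $q$* if every polynomial-size predictor with values in $[-1,1]$ has correlation at most $q$

- with $(-1)^b$, given the sender's view and $\sigma$;
- with $v_{1-b}$, given the receiver's view and $\sigma$.

We use Wullschleger's amplification theorem [21] in the following form. There is an absolute $c_0\in(0,\frac12)$ such that leakage $c_0$ and $\Pr[\sigma=-1]\le c_0$ imply OT. If the leakage bound holds for unbounded predictors, the resulting OT is statistically secure.

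Majority voting would turn a bias $a$ into OT only when $q\lesssim a^2$. Our protocol will not meet that condition, so we use distillation.

*Lemma 1:* There is an absolute $c_1>0$ with the following property. If $a\le\mathbb E\sigma\le\frac12$ for an efficiently computable $a\ge1/\mathrm{poly}(d)$, and the leakage is $q\le c_1a$, then OT exists.

*Proof:* Two executions can be compared as follows. The receiver announces $\Delta=b\oplus b'$. The sender announces $v_0v'_\Delta$ and $v_1v'_{1\oplus\Delta}$. One of these is $v_bv'_{b'}$, so the receiver can compute and announce $\sigma\sigma'$.

Let $C_0=\ln(1/c_0)$, and choose $\lambda$ with $C_0/a\le2^\lambda<2C_0/a$. Run $d\,8^\lambda$ independent executions, each forming its own group. In each of $\lambda$ rounds, pair the groups and compare their first members. Merge a pair if $\sigma\sigma'=1$, and discard both groups otherwise. Keep one eighth as many groups as the round began with.

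Pairs pass independently with probability at least $\frac12$, so enough groups remain except with probability $e^{-\Omega(d)}$. The parties output the values of the first member of the first final group.

Condition on all comparison results. This group was never compared with an outsider. Its members are therefore $2^\lambda$ independent executions conditioned on having equal $\sigma$, and they are independent of the remaining executions. Its error probability is at most

$$\Big(\frac{1-a}{1+a}\Big)^{2^\lambda}\le c_0.$$

Condition also on the common value of $\sigma$. Each value has probability at least $\frac14$ in a single execution, so each member has conditional leakage at most $4q$.

Replace the members' bits $b$, one at a time, by independent uniform bits, both in the announcements and in the prediction target. Each replacement changes a sender-side predictor's correlation by at most $4q$. After all replacements, the announced XORs are independent of the output bit. The original correlation is thus at most $4q2^\lambda\le8C_0c_1$.

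The same argument applies to the receiver, with the values $v_{1-b}$ replaced instead. The announced products of chosen values add nothing, since they equal products of the known $\hat v$. For small $c_1$, the amplification theorem applies. ■

The second tool is a multiplicative form of the score argument. It uses only efficient tests.

*Lemma 2:* Let $\mu,\mu',z_1,\dots,z_m\sim\mathcal N(0,I_d)$ be independent, with $1\le m\le K$. Let $V$ be generated from $x_i=\mu+z_i$, and suppose that (2) holds whenever one $x_i$ is changed. Let $0\le\Phi(\mu,V)\le\mathrm{poly}(d)$ be smooth in $\mu$, with bounded derivatives and a gradient computable by polynomial-size circuits. If $\|\nabla\Phi\|\le\Phi/(m\epsilon)$, then

$$\mathbb E\,\Phi(\mu,V)\le e\,\mathbb E\,\Phi(\mu',V)+\mathrm{negl}.$$

*Proof:* Put $\mu_\rho=\rho\mu+\sqrt{1-\rho^2}\,\mu'$ and $J(\rho)=\mathbb E\,\Phi(\mu_\rho,V)$. The score of $(x_1,\dots,x_m)$ with respect to $\mu$ is $\sum_iz_i$. Gaussian interpolation therefore gives

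$$J'(\rho)=\sum_{i=1}^m\mathbb EX_i,\qquad X_i=\langle\nabla\Phi(\mu_\rho,V),z_i\rangle.$$

Define $X_i'$ in the same way, but with $V$ generated after replacing $x_i$ by a fresh sample from $\mathcal N(\mu,I)$. In $X_i'$, the gradient is independent of $z_i$ and has the same law as before. Hence

$$\mathbb E(X_i')_+=\mathbb E(X_i')_-=\frac{\mathbb E\|\nabla\Phi(\mu_\rho,V)\|}{\sqrt{2\pi}}\le\frac{J(\rho)}{\sqrt{2\pi}\,m\epsilon}.$$

Fix all the Gaussian vectors. Except with negligible probability, $\|z_i\|\le2\sqrt d$. Then $(X_i)_+$ and $(X_i)_-$, divided by a polynomial, are acceptance probabilities of polynomial-size tests on $V$. Applying (2) in both directions and averaging gives

$$\mathbb EX_i\le(e^\epsilon-e^{-\epsilon})\,\mathbb E(X_i')_++\mathrm{negl}\le J(\rho)/m+\mathrm{negl}.$$

Thus $J'\le J+\mathrm{negl}$. Integrating over $[0,1]$ proves the lemma. ■

### B. A Non-i.i.d. Hard Instance

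Set

$$N=K^2d^{2p+10},\qquad P=BN^2,\qquad Q=2^{60+\lceil60/\eta\rceil}.$$

Let $\ell$ be the least integer with

$$(Q/2^{60})^\ell\ge4PN.\tag{3}$$

Then $\ell=\Theta(\log d)$. Since $Q\le(Q/2^{60})^{1+\eta}$, the number $M=NQ^\ell$ is at most $CB^{1+\eta}N^7$. Further, put

$$m=\Big\lfloor\frac{\sqrt d}{\epsilon\ell^2}\Big\rfloor,\qquad\tau=\frac{\zeta m}{8KQ},\qquad H=\ell^{3p+3},\qquad\gamma=\frac{\tau^{p-1}}{H^4}.$$

By (1), we have $\sqrt d/(2\ell^2)\le m\le K/2$ and $\tau=\Theta(r/\ell^2)$.

Choose a piecewise polynomial $C^{p+2}$ function $\phi:\mathbb R\to[0,1]$ that vanishes for $|x|\ge\frac12$, equals one for $|x|\le\frac12-\frac1{8\ell}$, and satisfies $|\phi^{(\nu)}|\le C\ell^\nu$. Define $\psi(x)=x_1\prod_{l=1}^\ell\phi(x_l)$ on $\mathbb R^\ell$. Its directional derivatives satisfy

$$|\partial_z^\nu\psi|\le C\ell^{3\nu/2}\|z\|^\nu,\qquad\nu\le p+2.\tag{4}$$

Let $\Omega_1,\dots,\Omega_N$ be independent $\ell\times d$ standard Gaussian matrices. Write $[x]$ for the nearest integer vector to $x$, and let $c_s(u)=[\Omega_su]\bmod Q$. A *table* $y$ assigns a sign to each of the $M$ *entries* $j=(s,c)\in\{1,\dots,N\}\times\mathbb Z_Q^\ell$. It defines the $C^{p+2}$ function

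$$g_y(u)=\frac1{\sqrt{dN}}\sum_{s=1}^Ny_{s,c_s(u)}\,\psi(\Omega_su-[\Omega_su]).$$

*Lemma 3:* Let $y$ be uniformly random. Except with negligible probability:

(a) all singular values of every $\Omega_s$ lie in $[\sqrt d/2,\,2\sqrt d]$;

(b) $\sum_s(\|\Omega_sz\|-C\ell)_+\le Cd\ell$ for every unit vector $z$;

(c) $\|\nabla^\nu g_y(u)\|\le H$ for $1\le\nu\le p+1$ and $\|u\|\le1/\tau$.

*Proof:* Part (a) is the standard Gaussian singular value bound, followed by a union bound over $s$.

For a fixed unit $z$, we have $\mathbb Ee^{\|\Omega_sz\|}\le(2\sqrt e)^\ell$. Since $\log N=O(\ell)$, a large $C$ gives $\mathbb E\exp((\|\Omega_sz\|-C\ell)_+)\le1+1/N$. The sum in (b) therefore exceeds $t$ with probability at most $e^{1-t}$. Take a union bound over a $1/N$-net of the sphere, which has size $e^{O(d\ell)}$. By (a), moving to a net point changes the sum by at most $2\sqrt d$. This proves (b).

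Since $N\ge d^{2p+2}$, part (b) gives $\sum_s\|\Omega_sz\|^{2\nu}\le CN\ell^{2\nu}$ for $\nu\le p+1$. For fixed $u$ and $z$, the derivative $\partial_z^\nu g_y(u)$ is a weighted sum of independent signs. By (4), its variance is at most $C\ell^{5\nu}/d$. Hoeffding's inequality bounds the probability that it exceeds $H/2$ in absolute value by $e^{-\Omega(d\ell^2)}$.

All derivatives of order at most $p+2$ are polynomially bounded, so a net of $e^{O(d\ell)}$ pairs $(u,z)$ suffices. The operator norm of a symmetric tensor is attained on equal unit vectors, which gives (c). ■

The first $m$ clients are anchors. With $x_i=\mu+z_i$ as in Lemma 2, anchor $i$ holds

$$L^i(w)=\tfrac12\|w\|^2-\frac{\zeta}{8\sqrt d}\langle\mathrm{clip}(x_i),w\rangle,$$

where clipping is to norm $2\sqrt d$. Clipping changes some $x_i$ only with negligible probability.

The remaining $K'=K-m$ clients hold tables. Draw $\Theta_j$ uniformly from $[-1,1]$, independently for each entry. Given $\Theta$, draw independent signs $y^k_j$ with mean $\Theta_j$, and set

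$$L^k(w)=\tfrac12\|w\|^2+\gamma\tau^2g_{y^k}(w/\tau).$$

Each table is marginally uniform, so Lemma 3 holds for all of them except with negligible probability. The $\nu$-th derivative of the perturbation then has norm at most $\tau^{p+1-\nu}/H^3$, and every client satisfies $\|\nabla L^k(w)-w\|\le\zeta/4$. The circuits have size $Md^{O(p)}\le n$ for large $c_p$. The input is therefore admissible, whatever the anchors' vectors are.

Let $\bar x$ be the average of the $x_i$, and let $\bar y$ be the average table. Put $u_0=Q\bar x/\sqrt d$ and $j_s=(s,c_s(u_0))$. We call $j_1,\dots,j_N$ the *selected entries*. Define

$$G=\nabla g_{\bar y}(u_0)=\frac1{\sqrt N}\sum_s\bar y_{j_s}\xi_s,\qquad\xi_s=\frac{\Omega_s^\top\nabla\psi(\Omega_su_0-[\Omega_su_0])}{\sqrt d}.\tag{5}$$

Under Lemma 3(a), $\|\xi_s\|\le H$. Let $\gamma'=\gamma K'/K$. Given the server's output $\hat w$, let $\hat G$ be the projection of $(u_0-\hat w/\tau)/\gamma'$ onto the ball of radius $H$.

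*Lemma 4:* If the error is at most $(r/\log^{40}d)^p$, then $\mathbb E\langle\hat G,G\rangle\ge1/25$.

*Proof:* The negligible events above contribute negligibly, so we exclude them. With $u^*=w^*/\tau$, the equation $\nabla L(w^*)=0$ reads

$$u_0-u^*=\gamma'\nabla g_{\bar y}(u^*).$$

The bounds of Lemma 3(c) pass to the average table. Hence $\|u_0-u^*\|\le\gamma H$, and

$$\|(u_0-u^*)/\gamma'-G\|\le\gamma H^2\le H^{-2}.$$

Also, $\gamma'\tau/H^2=\Theta(r^p/\ell^{20p+18})$ exceeds the assumed error. Since $\|G\|\le H$, projection does not increase the distance to $G$. Thus $\mathbb E\|\hat G-G\|\le2H^{-2}+\mathrm{negl}$, and

$$\mathbb E\langle\hat G,G\rangle\ge\mathbb E\|G\|^2-2/H-\mathrm{negl}.$$

Each coordinate of $\Omega_su_0$ is Gaussian with standard deviation at least $Q/2$. Its density modulo one is at most $2$. With probability at least $\frac12$, all $\ell$ coordinates therefore fall where $\phi=1$. In that case $\xi_s$ is the first row of $\Omega_s/\sqrt d$, so $\mathbb E\|\xi_s\|^2\ge\frac18$.

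Given $\Omega$ and $u_0$, the values $\bar y_{j_s}$ are independent and centered, with second moment at least $\mathbb E\Theta_j^2=\frac13$. Hence $\mathbb E\|G\|^2\ge\frac1{24}-\mathrm{negl}$. ■

### C. From Accurate Learning to Oblivious Transfer

In Algorithm 1, the sender plays one client and the receiver plays everyone else. The receiver redraws $\Omega$ if Lemma 3(a) fails.

---

**Algorithm 1: Weak OT from an FL protocol**

1. The receiver draws $\Omega$, $\Theta$, the anchors, a uniformly random table client $k$, and the tables of the other table clients.
2. For every entry $j$, it independently draws uniform $U_j\in[0,1]$, $\omega_j\in\{\pm1\}$ and $h(j)\in\{1,\dots,P\}$. It sends $\Omega,\Theta,k,U,\omega,h$.
3. The sender draws a uniform $D\in\{\pm1\}^P$. It sets $\beta_j=\omega_jD_{h(j)}$ and $y^k_j=\mathrm{sign}(\Theta_j+U_j\beta_j)$.
4. They run the FL protocol with the sender as client $k$. The receiver computes $\hat G$.
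5. The receiver draws a uniform $s$, and a sign $\hat\beta$ with mean $(1+|\Theta_{j_s}|)\langle\hat G,\xi_s\rangle/(2H^2)$.
6. It draws a uniform bit $b$, sets $t_b=h(j_s)$, draws $t_{1-b}$ uniformly, and sends $(t_0,t_1)$.
7. The sender outputs $(D_{t_0},D_{t_1})$. The receiver outputs $b$ and $\hat v=\omega_{j_s}\hat\beta$.

---

Because the masks $\omega_j$ are uniform, $\beta$, $h$ and $D$ are independent and uniform. The table $y^k$ thus has the law prescribed in Section IV-B. Moreover, $\sigma=\hat\beta\beta_{j_s}$. The FL execution, $j_s$ and $\sigma$ are therefore jointly independent of $h$.

*Lemma 5:* Under the accuracy assumption of Theorem 1, $\ 1/(dK\sqrt N)\le\mathbb E\sigma\le\frac12$.

*Proof:* Direct calculation and Laplace's rule of succession give

$$\mathbb E[\beta_j\mid\Theta_j,y_j^k]=\frac{y^k_j-\Theta_j}{1+|\Theta_j|},\qquad\mathbb E[\Theta_j\mid\text{all tables}]=\frac{K'}{K'+2}\,\bar y_j.$$

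The vector $\hat G$ depends on $\Theta$, $U$ and $\beta$ only through the tables. The index $k$ is independent of $\Theta$, the tables and the execution. Apply the first identity, average over $k$, and then apply the second:

$$\mathbb E\sigma=\frac{\mathbb E[\langle\hat G,\xi_s\rangle(\bar y_{j_s}-\Theta_{j_s})]}{2H^2}=\frac{\mathbb E[\langle\hat G,\xi_s\rangle\,\bar y_{j_s}]}{(K'+2)H^2}=\frac{\mathbb E\langle\hat G,G\rangle}{(K'+2)H^2\sqrt N}.$$

The last step averages over $s$ using (5). By Lemmas 3 and 4, the final numerator lies between $1/25$ and $H^2+\mathrm{negl}$. ■

*Lemma 6:* If the protocol discloses $B$ bits, every polynomial-size predictor of $v_{1-b}$ from the receiver's view and $\sigma$ has correlation at most $2/N+\mathrm{negl}$.

*Proof:* Fix $D$ and the receiver's random draws outside the FL execution. Computing $\sigma$ and running the predictor is then a polynomial-size test on the joint view of the parties other than $k$. At negligible cost, we may replace that view by the function in Definition 2.

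In the new experiment, condition on the random string of Definition 2 and on the receiver's draws other than $t_{1-b}$. These are independent of $D$. Apart from $t_{1-b}$, the predictor's input is now determined by the pair $Y$ consisting of the $B$-bit message and $\sigma$. By Pinsker's inequality and the independence of the $D_t$,

$$\sum_{t=1}^P\mathbb E\big(\mathbb E[D_t\mid Y]\big)^2\le2\sum_{t=1}^PI(D_t;Y)\le2(B+1)\ln2\le4B.$$

Since $t_{1-b}$ is uniform and independent of $(D,Y)$, the correlation is at most $\sqrt{4B/P}=2/N$. ■

*Lemma 7:* If the protocol is $\epsilon$-private, every polynomial-size predictor of $(-1)^b$ from the sender's view and $\sigma$ has correlation at most $5d/N$.

*Proof:* We first convert the predictor into weights on table entries. We then show that privacy keeps these weights off the selected entries.

*Step 1: Weights.* Let $V$ be client $k$'s FL view, and let $T=(\Omega,\Theta,k,U,D,\beta,V)$. The masks can be recovered from $T$ and $h$, so the predictor has the form $\mathcal A(T,\sigma,h,t_0,t_1)$. Define

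$$\tilde{\mathcal A}(h,t)=\tfrac12\,\mathbb E_{t'}\big[\mathcal A(T,\sigma,h,t,t')-\mathcal A(T,\sigma,h,t',t)\big],$$

$$\alpha_j(T,\sigma)=\mathbb E_h\,\tilde{\mathcal A}(h,h(j)).$$

Since $h$ is independent of $(T,\sigma,j_s)$, the correlation equals $\mathbb E\,\alpha_{j_s}(T,\sigma)$.

For uniform $(h,t)$, the functions $P\,\mathbf 1\{h(j)=t\}-1$ are orthogonal and have squared norm $P-1$. Their inner products with $\tilde{\mathcal A}$ are the $\alpha_j(T,\sigma)$, because $\tilde{\mathcal A}$ has mean zero. Bessel's inequality gives $\sum_j\alpha_j(T,\sigma)^2\le P$.

The weights $\max_\sigma|\alpha_j(T,\sigma)|$ therefore sum to at most $\sqrt{2PM}$. By sampling, we can efficiently compute from $T$ estimates $\hat\alpha_j\in[0,1]$ of these weights, all accurate to $1/M$ except with negligible probability. Thus

$$\mathbb E\sum_j\hat\alpha_j\le2\sqrt{PM},\qquad\text{correlation}\le\frac1N\,\mathbb E\sum_s\hat\alpha_{j_s}+\frac1M+\mathrm{negl}.\tag{6}$$

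*Step 2: A smooth count.* For $c\in\mathbb Z_Q^\ell$ and $x\in\mathbb R^\ell$, put

$$\kappa_c(x)=\prod_{l=1}^\ell\exp\Big(2\pi^2-Q^2\Big(1-\cos\frac{2\pi(x_l-c_l)}Q\Big)\Big).$$

Then $\kappa_c(x)\ge1$ whenever $\|x-c\|_\infty\le1$ modulo $Q$. Also $\|\nabla\kappa_c\|\le2\pi Q\sqrt\ell\,\kappa_c$. Define

$$\chi_s=\frac{\sum_c\hat\alpha_{s,c}\kappa_c}{1+\sum_c\hat\alpha_{s,c}\kappa_c},\qquad Z(\mu,V)=\sum_{s=1}^N\chi_s\big(Q\Omega_s\mu/\sqrt d\big).$$

We have $0\le\chi_s\le1$ and $\|\nabla\chi_s\|\le2\pi Q\sqrt\ell\,\chi_s$.

Each coordinate of $\Omega_su_0-Q\Omega_s\mu/\sqrt d$ is a centered Gaussian with variance at most $4Q^2/m$. Except with negligible probability, all these coordinates are at most $\frac12$ in absolute value. In that case,

$$\sum_s\hat\alpha_{j_s}\le2Z(\mu,V).\tag{7}$$

*Step 3: The count at an independent location.* Let $\mu'\sim\mathcal N(0,I_d)$ be independent of everything else. By Lemma 3(a), $\Omega_s\mu'/\sqrt d$ is distributed as $\mathcal N(0,I_\ell/4)$ plus an independent vector. The density of $\mathcal N(0,\frac14)$ modulo one is at most $2$. Using $1-\cos2\pi t\ge8t^2$ for $|t|\le\frac12$, we obtain

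$$\mathbb E\,\kappa_c\big(Q\Omega_s\mu'/\sqrt d\big)\le\big(2e^{2\pi^2}/Q\big)^\ell\le(2^{30}/Q)^\ell.$$

Together with (6) and (3), this gives

$$\mathbb E\,Z(\mu',V)\le2\sqrt{PN}\,\big(2^{30}/\sqrt Q\big)^\ell\le1.\tag{8}$$

*Step 4: Transfer by privacy.* For every unit $z$, Lemma 3(b) gives

$$|\partial_zZ|\le\frac{C\sqrt\ell}{\sqrt d}\sum_s\chi_s\|\Omega_sz\|\le\frac{C\ell^{3/2}}{\sqrt d}(Z+d)\le\frac{Z+d}{m\epsilon}.$$

Condition on $\Omega,\Theta,k,U,D,\beta$, the other tables, and the coins used to estimate the weights. All of these are independent of the anchors. Outside a negligible event, the input is admissible for all anchor values, so Lemma 2 applies to $\Phi=Z+d$. Its negligible term is uniform over the conditioning. Averaging and using (8), we get

$$\mathbb E\,Z(\mu,V)\le e(1+d)-d+\mathrm{negl}\le2d.$$

Substituting into (7) and (6) proves the lemma. ■

*Proof of Theorem 1:* Algorithm 1 is efficient, since $M$ and $P$ are polynomial in $d$. By Lemmas 5–7, it has bias at least $a=1/(dK\sqrt N)$ and leakage $q=5d/N$. Their ratio is

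$$q/a=5d^2K/\sqrt N=5d^{-p-3}.$$

Lemma 1 now yields OT. ■

The same reduction gives an unconditional bound.

*Theorem 2:* Assume (1). Every protocol, efficient or not, that satisfies the statistical versions of Definitions 1 and 2 has error greater than $(r/\log^{40}d)^p$ for all large $d$.

*Proof:* Under the statistical definitions, Lemmas 1, 2, 6 and 7 hold for unbounded tests and predictors. If the error bound held for infinitely many $d$, we would obtain statistically secure OT for those $d$, using only a noiseless channel. No such OT protocol exists; see [22]. ■

## V. Defenses on Both Sides of the Barrier

We first show that ordinary broadcast noise reaches the barrier. In Algorithm 2, $\Pi$ denotes Euclidean projection, and uploads are rounded to a sufficiently small inverse-polynomial precision.

---

**Algorithm 2: Broadcast noise with a Taylor correction**

1. Set $w=0$. Repeat $O(\log d)$ times: broadcast $w$, collect the gradients, and update
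$$w\leftarrow\Pi_W\big(w-\tfrac12(\nabla L(w)+\mathcal N(0,\varsigma^2I))\big),\qquad\varsigma=\frac{C\zeta\log^{3/2}d}{K\epsilon}.$$
2. Broadcast the last iterate $w^\circ$. Every client uploads its derivatives of order at most $p$ at $w^\circ$.
3. The server forms the Taylor polynomial $\mathcal T$ of $\nabla L$ of degree $p-1$ at $w^\circ$. Let $W^\circ$ be the part of $W$ within distance $R=r\log^2d$ of $w^\circ$.
4. Starting from $w^\circ$, it repeats $w\leftarrow\Pi_{W^\circ}(w-\frac12\mathcal T(w))$ for $O(\log d)$ steps and outputs the result.

---

*Theorem 3:* Algorithm 2 is statistically $\epsilon$-private, even against the coalition of all other clients. Each client uploads at most $d^p\log^3d$ bits, and the error is $O((r\log^2d)^p)$.

*Proof:* By Assumption 3, changing one client moves the rounded average gradient by $O(\zeta/K)$. The broadcasts are an adaptive composition of $O(\log d)$ Gaussian mechanisms. They are therefore $(\epsilon,e^{-\log^2d})$-DP [23], and the clients receive nothing else. Each upload totals $O(d\log^2d+d^p\log d)$ bits.

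The map $w\mapsto w-\frac12\nabla L(w)$ contracts distances by a factor $\frac34$ and fixes $w^*$. Except with negligible probability, every noise vector has norm $O(r\log^{3/2}d)$. Hence $\|w^\circ-w^*\|\le R$, so $w^*\in W^\circ$.

Taylor's theorem gives $\|\mathcal T-\nabla L\|=O(R^p)$ on $W^\circ$. The same contraction then bounds the final error by $O(R^p)$. ■

With OT, standard secure computation removes the noise.

*Theorem 4:* If OT exists, then for every constant $c$ there is an efficient $0$-private protocol that discloses $O(d\log^2d)$ bits and has error at most $d^{-c}$. Its privacy holds against every coalition of other clients.

*Proof:* OT gives semi-honest secure two-party computation of every polynomial-size circuit, with security preserved under sequential composition [24]. Run $O(\log d)$ steps of projected gradient descent. In each step, the server and each client securely evaluate that client's gradient at the server's iterate, to $O(\log d)$ bits per coordinate. Only the server receives the result.

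Clients receive no outputs, so any coalition's view can be simulated from its own inputs. The joint view of all parties other than $k$ can be simulated from their inputs and client $k$'s rounded gradients, which take $O(d\log^2d)$ bits. Contraction gives the stated error. ■

*Theorem 5:* Assume (1) and $B\ge d^p\log^3d$. Under the statistical definitions, the optimal error is $r^p$ up to polylogarithmic factors. Under the computational definitions, the following are equivalent:

(i) An efficient $\epsilon$-private protocol discloses $B$ bits and has error at most $(r/\log^{40}d)^p$.

(ii) OT exists.

(iii) For every constant $c$, an efficient $0$-private protocol discloses $O(d\log^2d)$ bits and has error at most $d^{-c}$.

*Proof:* The statistical rate follows from Theorems 2 and 3. Theorem 1 shows that (i) implies (ii), and Theorem 4 shows that (ii) implies (iii). Since $r\ge1/\mathrm{poly}(d)$, statement (iii) implies (i). ■

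## VI. Discussion

### A. Consequences for Perturbation Defenses

For $p=1$, the losses are smooth and strongly convex, as assumed in [2]. In regime (1), no arrangement of individual or correlated noise improves the worst-case error of broadcast Gaussian noise by more than a polylogarithmic factor. That error is proportional to the non-i.i.d. level $\zeta$.

Any scheme that does better with pseudorandom masks already contains OT. OT implies key agreement, which has no black-box construction from one-way functions [25].

### B. Limits of the Results

The results are asymptotic, and neither $c_p$ nor the exponent $40$ is optimized. They concern worst-case smooth losses. They give no lower bound for a fixed family such as least squares, where a client's loss has a short exact summary. For $p\ge2$ and $B<d^p\log^3d$, Theorems 1 and 2 still hold, but we do not claim that they are tight.

Definition 2 counts what a client reveals to all other parties together. If $B$ must instead bound the literal upload, Theorems 1–3 are unchanged. The protocol of Theorem 4, however, sends long cryptographic messages, so we prove only the necessity of OT in that model.

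## VII. Conclusion

For general smooth strongly convex losses with bounded disclosure, privacy against curious clients has a sharp threshold at $(\zeta\sqrt d/(K\epsilon))^p$, up to polylogarithmic factors. Broadcast noise reaches it. Passing it requires oblivious transfer, even with a trusted server, a secret model and no collusion. Once oblivious transfer is available, the error can be made smaller than any fixed inverse polynomial.
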